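\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\tail}{tail}
\newcommand{\algbox}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
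\textbf{Algorithm} \textsc{#1}\par Input: #2\par #3\end{minipage}}\par\medskip}

\title{Near-Optimal Block Models in Cut Norm via Soft Multi-Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of fitting a \emph{block model} to a graph in cut norm or, equivalently, of finding its best weak regularity partition of a given size. The input is an arbitrary weighted graph on $n$ vertices and an integer $k$, and the benchmark is the error of the best model with $k$ blocks. We give a polynomial-time algorithm that uses $(1+\delta)k$ blocks and comes within a factor $O(\delta^{-4})$ of this benchmark. To our knowledge, no ratio independent of $n$ and $k$ was previously known, even with $\mathrm{poly}(k)$ blocks. We also prove that a factor $\delta^{-c}$ is NP-hard to achieve, for some constant $c>0$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in polynomial time is $\delta^{-\Theta(1)}$, and no constant ratio is attainable with exactly $k$ blocks. Our algorithm treats each optimal block as a small set of heavy-tailed inliers among a majority of outliers, and isolates these sets with multiplicative weights and a soft filter of the kind used in list-decodable mean estimation.
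\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A block model describes a network by a partition of its vertices and one edge density for each pair of parts. Fitting such a model is a basic step in community detection, graphon estimation and graph summarization. The loss function matters a great deal. Entrywise losses are dominated by the randomness of individual edges: when all edge probabilities lie in $[1/3,2/3]$ and $k$ is small, every partition is within a constant factor of the least-squares optimum. The \emph{cut norm}
\[
\cut{M}=\max_{S,T}\Big|\sum_{i\in S,\,j\in T}M_{ij}\Big|
\]
averages this noise out. It measures the worst error of the model in predicting the number of edges between two sets of vertices, and it is the natural metric for graphons~\cite{LS07,KV19}.

The weak regularity lemma of Frieze and Kannan~\cite{FK99} gives every graph a block model with error $\epsilon n^2$ and $2^{O(1/\epsilon^2)}$ parts. This number of parts is necessary in the worst case~\cite{CF12}. A particular graph, however, may reach the same error with exponentially fewer parts, and the algorithmic versions of the lemma do not promise to notice. In learning, it is the best model for the graph at hand that we want. (Khot and Naor~\cite{KN12} point out the analogous optimization question for Szemer\'edi partitions.)

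This optimization problem has arisen in both statistics and data mining. With a lower bound on the block sizes, it defines the \emph{least cut norm estimator} of Borgs, Chayes, Cohn and Ganguly~\cite{BCCG21}, which is consistent for arbitrary integrable graphons but is given by a search over exponentially many partitions. Riondato, Garc\'ia-Soriano and Bonchi~\cite{RGB17} studied its approximability under the name of graph summarization. Using geometric clustering, they obtained constant factors for entrywise losses and a weaker guarantee for the cut norm.

The standard geometric approach to the cut norm loses a square root. By a theorem of Lov\'asz and Szegedy~\cite{LS07}, clustering the vertices in a suitable similarity metric turns an optimum of $\epsilon n^2$ into an error of $O(\sqrt\epsilon)\,n^2$. This ratio deteriorates as the fit improves, and the bound can be vacuous for sparse graphs. There are also algorithms that find a small regular partition whenever one exists~\cite{FMS10,FLZ17}, but they treat the number of parts and the accuracy as fixed constants. This leaves the following question.

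\begin{quote}
\emph{Can a block model of nearly optimal size, whose cut norm error is within a constant factor of optimal, be found in polynomial time?}
\end{quote}

\subsection{Our Contributions}

The problem is formally as follows.

\begin{definition}[Block Model Fitting in Cut Norm]
The input is a symmetric rational $n\times n$ matrix $A$ and an integer $1\le k\le n$. A \emph{$k$-block matrix} is a matrix that is constant on $P\times Q$ for all parts $P,Q$ of some partition of $[n]$ into at most $k$ parts. Let $\OPT_k(A)$ be the minimum of $\cut{A-B}$ over $k$-block matrices $B$. For a partition $\cP$, let $A_\cP$ be obtained by averaging $A$ over each pair of parts. We seek a partition $\cP$ with few parts for which $\cut{A-A_\cP}$ is comparable to $\OPT_k(A)$.
\end{definition}

We assume nothing about the density of the graph, the sizes of the optimal blocks or their separation. Our main result answers the question above in the affirmative.

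\begin{theorem}[Main Algorithmic Result]\label{thm:main}
There is a randomized algorithm that, given $A$, $k$ and $0<\delta\le1$, outputs a partition $\cP$ with at most $(1+\delta)k$ parts such that
\[
\cut{A-A_\cP}\le O(\delta^{-4})\cdot\OPT_k(A).
\]
The guarantee always holds, and the expected running time is polynomial in $1/\delta$ and the size of the input.
\end{theorem}

Both the extra parts and the polynomial dependence on $1/\delta$ are necessary, already for unweighted graphs.

\begin{theorem}[Hardness]\label{thm:hard}
There is a constant $c>0$ such that, for every sufficiently small fixed $\delta>0$, the following problem is NP-hard. Given the adjacency matrix $A$ of a simple bipartite graph and positive integers $k,t$, distinguish the case $\OPT_k(A)\le t$ from the case $\OPT_{\lfloor(1+\delta)k\rfloor}(A)>\delta^{-c}\,t$.
\end{theorem}

\paragraph{Discussion}
The error of a given partition can be estimated within a constant factor~\cite{AN06}. The two theorems therefore show that the optimal ratio with $(1+\delta)k$ parts is $\delta^{-\Theta(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not determine the exponent.

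Trying $k=1,2,\dots$ in turn gives an instance-optimal form of the weak regularity lemma: if some partition with $k^*$ parts has error $\epsilon n^2$, then we find one with at most $1.01k^*$ parts and error $O(\epsilon)n^2$. The running time is polynomial for all values of $k^*$ and $\epsilon$. Taking $\delta=1/(k+1)$ gives at most $k$ parts and a ratio $O(k^4)$ that does not depend on $n$.

\paragraph{Application to Learning Network Models}
Theorem~\ref{thm:main} yields an efficient estimator with few blocks that tolerates both misspecification and adversarial edges.

\begin{corollary}
Let $W\in[0,1]^{n\times n}$ be symmetric with zero diagonal and average row sum $\bar d\ge1$. Include each edge $ij$ independently with probability $W_{ij}$, let an adversary alter at most $\eta n\bar d$ pairs, and call the result $A$. With probability at least $1-e^{-n}$, the output of Theorem~\ref{thm:main} satisfies
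\[
\frac{\cut{A_\cP-W}}{n\bar d}\le O(\delta^{-4})\Big(\frac{\OPT_k(W)}{n\bar d}+\frac1{\sqrt{\bar d}}+\eta\Big).
\]
\end{corollary}

Indeed, Bernstein's inequality and a union bound over the $4^n$ pairs $(S,T)$ give $\cut{A-W}\le O(n\sqrt{\bar d})+2\eta n\bar d$. The corollary then follows from $\OPT_k(A)\le\OPT_k(W)+\cut{A-W}$ and the triangle inequality.

\paragraph{Technical Overview}
Up to constants, our task is to cluster the rows $x_1,\dots,x_n$ of $A$ so that, for \emph{every} direction $v\in[-1,1]^n$, the projections $v\cdot x_i$ have small total deviation from their cluster centers. Individual rows may be far from their centers, so distances between rows say little. List-decodable mean estimation has the same features. The inliers form a small fraction $\alpha$ of the data (here $\alpha\approx1/k$), and all that is known about them is a low-order moment bound in each direction.

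Diakonikolas, Kane and Kongsgaard~\cite{DKK20}, extending~\cite{DKS18}, solve that problem for heavy-tailed inliers with a \emph{soft multifilter}. They maintain several overlapping weight functions on the data, find a direction of excessive deviation, and shrink each weight in proportion to the deviation of its point. Their analysis shows that the inliers lose weight at a smaller \emph{relative} rate than the whole dataset, a comparison that remains useful when the inliers are a small minority. We take the soft update of our second filter from their work. Our multifilter is a multiplicative weights method for a convex relaxation, and resembles theirs in its overlapping weight functions and in this comparison.

It differs in two ways. First, \cite{DKK20} creates its branches by splitting along thresholds, and has to preserve only one set of inliers. We must serve all clusters together, so we keep one branch per data point and filter all branches with a common direction. Second, their analysis needs the two relative rates to differ by a factor $\log(1/\alpha)$, which would cost us $\log k$. We rescale the weights after each step, subject to caps, and a constant factor then suffices.

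The multifilter leaves us with $n$ overlapping soft clusters, and we keep a random sample of $O(k)$. Only a first moment is bounded, so the sample may have very large deviation in some direction. The crux of the proof is that its \emph{tail probabilities} are nevertheless accurate in all directions at once, with no dependence on $n$. We show that this is enough for a second soft filter to restore the moment bound while discarding little weight. The result is a set of $O(k)$ good clusters covering a constant fraction of any prescribed measure on the points.

Covering all points in this way would take $\log n$ rounds. We use the procedure to improve an existing partition instead. Grothendieck's inequality supplies a measure under which every small set of points carries a small share of the current error, so covering most of that measure reduces the error by a large constant factor. A merging step, built from the same two filters, then restores the number of parts. We alternate the two steps until the error is $O(\OPT_k)$, and a last merge leaves $(1+\delta)k$ parts. Theorem~\ref{thm:hard} is proved in Appendix~\ref{app:hard} by a reduction from Label Cover.

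\paragraph{Related Techniques.}
Filtering differences of pairs appears in~\cite{DKKPP22}. Our rescaling is a relative entropy projection and is analyzed as in~\cite{HW01,BHK09}; capped weights were used for list-decoding in~\cite{CMY20}. The passage from tails to moments is a first-moment analogue of the Gaussian rounding arguments of~\cite{DL22,DKP20}, with Cauchy projections~\cite{Ind06} in place of Gaussian ones. We also use correlated sampling~\cite{KT02} and the algorithmic form of Grothendieck's factorization~\cite{Tro09}.

\section{Preliminaries}

\paragraph{Notation.}
For a matrix $M$ with $d$ columns, we write $\|M\|=\max_{v\in[-1,1]^d}\|Mv\|_1$, and we call such a vector $v$ a \emph{direction}. It is standard that $\|M^T\|=\|M\|$ and $\cut M\le\|M\|\le4\cut M$. The submatrix formed by a set $U$ of rows is $M_U$. For a probability vector $\nu$, we write $\nu_S$ for $\nu$ conditioned on $S$.

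A \emph{weighted family} $\mu$ is a finite list of vectors $u_e\in\R^d$ with masses $\mu_e\ge0$. For $g\in\R^d$, we set
\[
\mom(\mu)=\max_{v\in[-1,1]^d}\sum_e\mu_e|v\cdot u_e|,\qquad
\tail_\mu(g)=\sum_{e:\,|g\cdot u_e|>1}\mu_e .
\]
Thus $\mom(\mu)$ is the norm of the matrix with rows $\mu_eu_e$. We will use three known facts.

\begin{fact}[\cite{AN06}]\label{fact:oracle}
There are a universal constant $\kappa\ge1$ and a deterministic polynomial-time algorithm that, given $M$, finds $v\in\{\pm1\}^d$ with $\|Mv\|_1\ge\|M\|/\kappa$.
\end{fact}

We call this algorithm the \emph{oracle}, and we also apply it to weighted families.

\begin{fact}[Grothendieck factorization; see~\cite{Tro09}]\label{fact:factor}
Given $M$, one can compute in polynomial time a probability vector $p$ on its rows such that $\|M_U\|\le2\sqrt{p(U)}\,\|M\|$ for every set $U$ of rows.
\end{fact}

To obtain this form for $M\ne0$, minimize $\frac12(\sum a_i+\sum b_j)$ subject to $2s^TMv\le\sum a_is_i^2+\sum b_jv_j^2$ for all real $s,v$. This semidefinite program is dual to the vector relaxation of $\|M\|$, so its value is below $1.8\|M\|$ by Grothendieck's inequality. Take a feasible solution of value at most $2\|M\|$ and let $p=a/\sum a_i$. For a sign vector $s$ supported on $U$ and a direction $v$, applying the constraint to $(ts,v/t)$ and optimizing over $t$ gives $s^TMv\le(p(U)\sum a_i\sum b_j)^{1/2}\le2\sqrt{p(U)}\|M\|$.

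\begin{fact}[VC inequality; see {\cite[Section 8.3]{Ver18}}]\label{fact:vc}
Let $u_1,\dots,u_m$ be independent, finitely supported random vectors in a fixed subspace of dimension at most $D\ge1$. For a universal constant $C_0$,
\[
\E\sup_{g\in\R^d}\sum_{s=1}^m\Big(\mathbf 1[|g\cdot u_s|>1]-\Pr[|g\cdot u_s|>1]\Big)\le C_0\sqrt{Dm}.
\]
\end{fact}

The sets in question are unions of two halfspaces and have VC dimension $O(D)$. The usual proof, by symmetrization and chaining, does not need the vectors to be identically distributed. The supremum is nonnegative (take $g=0$), so Markov's inequality applies to it.

\section{Algorithm and Analysis}

Section~\ref{sec:setup} reduces the problem to clustering rows. Section~\ref{sec:filters} presents the two filters, and Section~\ref{sec:clusters} uses them to create and to merge clusters. The main algorithm is in Section~\ref{sec:main}, and its running time is bounded in Section~\ref{sec:time}.

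\subsection{Setup and Main Theorem}\label{sec:setup}

Let $X$ be a rational matrix with rows $x_1,\dots,x_n\in\R^d$. For a partition $\cP$ of $[n]$, let $\Pi_\cP$ be the matrix that averages over each part, and let $\cost(\cP)=\|X-\Pi_\cP X\|$. For a collection $\cQ$ of disjoint subsets of $[n]$, let
\[
\spr(\cQ)=\max_{v\in[-1,1]^d}\ \sum_{Q\in\cQ}\ \min_{t\in\R}\ \sum_{i\in Q}|v\cdot x_i-t| .
\]
The spread is subadditive under unions of collections.

\begin{lemma}\label{lem:basic}
Every partition $\cP$ has the following properties.
\begin{enumerate}[(i),nosep]
\item $\cost(\cP)\le2\spr(\cP)$.
\item Each row is within $\ell_1$-distance $\cost(\cP)$ of the centroid of its part, and of every other row in its part.
\item If $X=A$ is symmetric and $B$ is a block matrix on $\cP$, then $\frac12\cut{A-A_\cP}\le\cost(\cP)\le8\cut{A-B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_\cP$, which is a contraction in $\ell_1$. If $h\in\R^n$ is constant on parts, then $\|(I-\Pi)Xv\|_1=\|(I-\Pi)(Xv-h)\|_1\le2\|Xv-h\|_1$. This gives (i). For (ii), let $v$ be the sign pattern of the difference in question and keep one or two terms of $\|(I-\Pi)Xv\|_1$. For (iii), the identity $A-A_\cP=(A-\Pi A)+\Pi(A-\Pi A)^T$ gives the first inequality. Since $Bv$ is constant on parts, $\spr(\cP)\le\|A-B\|\le4\cut{A-B}$, which gives the second.
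\end{proof}

Fix a partition $\cP^*$ of minimum cost among those with at most $k$ parts. Let $\opt$ be its cost, and let $x_i^*$ be the centroid of the part containing $i$. By Lemma~\ref{lem:basic}(iii), Theorem~\ref{thm:main} is a consequence of the following statement.

\begin{theorem}[Main Theorem]\label{thm:rows}
Given $X$, $k$ and $0<\delta\le1$, a partition with at most $(1+\delta)k$ parts and cost $O(\delta^{-4})\,\opt$ can be found in expected time polynomial in $1/\delta$ and the size of the input.
\end{theorem}

Our routines share a guess $\lambda>0$ for $\opt$ and are allowed to \emph{abort}. For each routine we prove two things: it does not abort if $\lambda\ge\opt$, and any output it does return has the stated quality, whatever the value of $\lambda$.

\subsection{Basic Multifilter}\label{sec:filters}

The multifilter acts on a set $E$ of pairs $e=(i,c)$, each carrying a vector $u_e$. The pairs with first coordinate $i$ form \emph{branch} $i$, and the weight of $(i,c)$ expresses how plausible it is that $c$ shares a cluster with $i$. We are given positive caps $b_e$ on pairs and $b_i$ on branches, and we let
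\[
\cZ=\Big\{z\in\R^E:\ 0\le z_e\le b_e,\quad\sum_cz_{ic}\le b_i,\quad\sum_ez_e=1\Big\}.
\]
Each $z\in\cZ$ is viewed as a weighted family with vectors $u_e$.

The \emph{rescaling} of positive weights $w$ is the following element $z$ of $\cZ$. Raise a level $\theta$ from $0$, keeping $z_e=\theta w_e$ for every pair that is not yet frozen. Freeze a pair when it meets its cap, freeze all pairs of a branch when the branch meets its cap, and stop when $\sum z_e=1$. If $\cZ\ne\emptyset$ the process does stop, because with everything frozen the total would be $\sum_i\min(b_i,\sum_cb_{ic})\ge1$.

\algbox{PairMultifilter}{pairs $E$, vectors $u_e$, caps $b_e$ and $b_i$, target $\tau>0$}{
\begin{enumerate}[1.]
\item If $\cZ=\emptyset$, abort. Let $R=\max(\tau,\max_e\|u_e\|_1)$ and set $w_e=1$ for all $e$.
\item Repeat $1+\lfloor2R\ln|E|/\tau\rfloor$ times:
\begin{enumerate}[(a),nosep]
\item Let $z$ be the rescaling of $w$. Run the oracle on $z$ to get $v$, and let $f_e=|v\cdot u_e|$.
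\item If $\sum_ez_ef_e\le3\tau$, return $z$.
\item Replace each $w_e$ by $\big(1-f_e/(2R)\big)w_e$.
\end{enumerate}
\item Abort.
\end{enumerate}}

\begin{lemma}\label{lem:multi}
Any output of \textsc{PairMultifilter} lies in $\cZ$ and has $\mom(z)\le3\kappa\tau$. If some $z^*\in\cZ$ has $\mom(z^*)\le\tau$, then the routine does not abort.
\end{lemma}

Think of $z^*$ as the distribution of the inliers. On a logarithmic scale, each step takes more than $3\tau/(2R)$ from the rescaled weights and at most $2\tau/(2R)$ from the inliers. The inliers start at most $\ln|E|$ behind, so this cannot continue for long.

\begin{proof}
The first assertion follows from Fact~\ref{fact:oracle}. For the second, let $z$ be the rescaling of $w$ and put $\Phi(w)=\sum_ez_e\ln(z_e/w_e)$. We claim that
\begin{equation}\label{eq:proj}
\sum_ez'_e\ln(z_e/w_e)\ge\Phi(w)\qquad\text{for every }z'\in\cZ .
\end{equation}
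Let $\theta$ be the final level, let $\theta_i\le\theta$ be the level at which branch $i$ met its cap ($\theta_i=\theta$ if it never did), and let $\theta_e=z_e/w_e\le\theta_i$ for $e$ in branch $i$. Then
\[
\ln(z_e/w_e)=\ln\theta-\ln(\theta/\theta_i)-\ln(\theta_i/\theta_e).
\]
Multiply by $z'_e-z_e$ and sum over $e$. The first term contributes zero. The second is nonzero only on branches that $z$ fills to their caps, and the third only on pairs with $z_e=b_e$. Both therefore contribute nonnegative amounts, which proves \eqref{eq:proj}.

Let $w'$ be the weights after one update, and let $z'$ be their rescaling. By \eqref{eq:proj} and Jensen's inequality,
\begin{align*}
\Phi(w')&=\sum_ez'_e\ln\frac{z_e}{w_e}+\sum_ez'_e\ln\frac{z'_e}{z_e(1-f_e/(2R))}\\
&\ge\Phi(w)-\ln\Big(1-\frac{\sum_ez_ef_e}{2R}\Big)\ \ge\ \Phi(w)+\frac{3\tau}{2R}.
\end{align*}
Initially $\Phi\ge-\ln|E|$, so $\Phi(w)\ge3T\tau/(2R)-\ln|E|$ after $T$ updates. On the other hand, \eqref{eq:proj} with $z'=z^*$, the bound $z_e\le1$, and the inequality $-\ln(1-x)\le2x$ on $[0,1/2]$ give
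\[
\Phi(w)\le\sum_ez^*_e\ln(1/w_e)\le T\cdot\frac{2\mom(z^*)}{2R}\le\frac{2T\tau}{2R}.
\]
Hence $T\le2R\ln|E|/\tau$, and the loop returns before it is exhausted.
\end{proof}

We will draw samples based on the output of the multifilter. Sampling preserves tails but need not preserve first moments, which motivates the next definition.

\begin{definition}[Good family]
A weighted family $\mu$ is \emph{$(\eta,\tau)$-good} if there is a weighted family $\mu'$ with $\mom(\mu')\le\tau$ such that $\tail_\mu(g)\le\tail_{\mu'}(g)+\eta$ for all $g\in\R^d$.
\end{definition}

\algbox{Trim}{weighted family $\mu$ with vectors $u_e$, target $\tau>0$}{
\begin{enumerate}[1.]
\item Set $w_e=1$ for all $e$.
\item Run the oracle on the family $w\mu$, which has masses $w_e\mu_e$, to get $v$. Let $f_e=|v\cdot u_e|$.
\item If $\sum_ew_e\mu_ef_e\le4\tau$, return $w$.
\item Let $a=1/\max\{f_e:w_e>0\}$, replace each $w_e$ by $(1-af_e)w_e$, and go to Step 2.
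\end{enumerate}}

\begin{lemma}\label{lem:trim}
\textsc{Trim} returns weights in $[0,1]$ with $\mom(w\mu)\le4\kappa\tau$. If $\mu$ is $(\eta,\tau)$-good, then the removed mass $\Delta=\sum_e(1-w_e)\mu_e$ is at most $4\eta$.
\end{lemma}

The filter may use many directions, and we cannot pay $\eta$ for each of them. We combine them into a single random vector $g$ and pay once.

\begin{proof}
Each update sets a new weight to zero, so the routine stops, and the moment bound follows from Fact~\ref{fact:oracle}. Let $v_t$ and $a_t$ be the direction and step size of update $t$. That update removes mass more than $4\tau a_t$, so $\tau\sum_ta_t\le\Delta/4$. With $\rho(u)=\sum_ta_t|v_t\cdot u|$, we also have $1-w_e\le\min(1,\rho(u_e))$.

Let $g=\sum_t\xi_ta_tv_t$, where the $\xi_t$ are independent standard Cauchy variables. For each $u$, the variable $g\cdot u$ is Cauchy with scale $\rho(u)$. Therefore
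\[
\tfrac12\min(1,\rho(u))\le\Pr[|g\cdot u|>1]=\tfrac2\pi\arctan\rho(u)\le\rho(u).
\]
If $\mu'$ witnesses the goodness of $\mu$, it follows that
\[
\Delta\le2\,\E\tail_\mu(g)\le2\eta+2\,\E\tail_{\mu'}(g)\le2\eta+2\mom(\mu')\sum_ta_t\le2\eta+\Delta/2.\qedhere
\]
\end{proof}

\subsection{Creating and Merging Clusters}\label{sec:clusters}

Our first routine clusters a constant fraction of any given measure. Throughout, $\Gamma=16k$ and $m=C\Gamma$, where $C$ is a sufficiently large universal integer.

\algbox{Cover}{probability vector $\nu$ on $[n]$ whose nonzero entries are at least $1/(2n)$}{
\begin{enumerate}[1.]
\item If the points with $\nu_i>1/(16\Gamma)$ have total mass at least $1/2$, return them as singletons. Otherwise condition $\nu$ on the other points, so that $\max_i\nu_i\le1/(8\Gamma)$. From now on, ignore points of mass zero.
\item Run \textsc{PairMultifilter} on the pairs $(i,c)$ with $\|x_i-x_c\|_1\le\lambda$, allowing $i=c$, with
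\[
u_{ic}=(x_i-x_c)/\nu_i,\qquad b_{ic}=8k\nu_i\nu_c,\qquad b_i=4\nu_i,\qquad\tau=8\lambda .
\]
Let $z$ be its output and $\beta_c=\sum_iz_{ic}$. Call $c$ an \emph{anchor} if $\beta_c\ge\nu_c/2$.
\item Draw independent sets $S_1,\dots,S_m$, each as follows. Pick an anchor $c$ with probability proportional to $\beta_c$. Put each $i$ in $S$ independently with probability $p_{ic}=z_{ic}/(\Gamma\nu_i\beta_c)$. Accept $S$ if $1/2\le\Gamma\nu(S)\le2$, and otherwise start the draw again.
\item Let $\mu$ be the family indexed by triples $(s,i,j)$ with $i,j\in S_s$, with masses $\nu_{S_s}(i)\nu_{S_s}(j)/m$ and vectors $(x_i-x_j)/(\nu_i+\nu_j)$. Let $w=\textsc{Trim}(\mu,384\kappa\lambda)$.
\item Let $\sigma_s$ be a median of $\nu_j$ for $j\sim\nu_{S_s}$. Say that $s$ \emph{keeps} $i\in S_s$ if
\[
\nu_i\ge\sigma_s\qquad\text{and}\qquad\textstyle\sum_j\nu_{S_s}(j)(1-w_{sij})\le1/8 .
\]
Let $G$ be the set of points kept by some $s$. If $\nu(G)<1/256$, go to Step 3. Otherwise assign each $i\in G$ to one $s$ that keeps it, and return the resulting sets.
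\end{enumerate}}

\begin{lemma}\label{lem:cover}
There is a universal constant $K_1$ for which the following holds. \textsc{Cover} does not abort if $\lambda\ge\opt$. Unless it aborts, it runs Steps 3--5 at most twice in expectation, and it returns at most $K_1k$ disjoint sets of spread at most $K_1\lambda$. Their union lies in the support of the input measure and has mass at least $1/512$ under it.
\end{lemma}

The main difficulty is to show that $\mu$ is good, although it is built from only $O(k)$ samples and its vectors may span $\Omega(n)$ dimensions. The reason is that each set $S$ has mass $\Omega(1/k)$. A single list of $O(k)$ random points is therefore likely to contain a representative of $S$, whichever set $S$ is drawn, and the list spans only $O(k)$ dimensions.

\begin{claim}\label{cl:sample}
Let $\hat\pi=\frac1m\sum_s\nu_{S_s}$. With probability at least $1/2$ over Step 3, the family $\mu$ is $(1/128,\,384\kappa\lambda)$-good and $\hat\pi(H)\le32\nu(H)+1/8$ for every $H\subseteq[n]$.
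\end{claim}

\begin{proof}
The anchors carry at least half of $\beta$, and for an anchor $c$ we have $p_{ic}\le8k\nu_c/(\Gamma\beta_c)\le1$. Given $c$, the variable $\Gamma\nu(S)$ has mean $1$ and variance at most $\Gamma\max_i\nu_i\le1/8$. By Chebyshev's inequality, a draw is accepted with probability at least $1/2$. An accepted set satisfies $\nu_S\le2\Gamma\nu$. Hence, if $(c,S)$ is an accepted draw and $i\sim\nu_S$, then each pair $(i,c)$ occurs with probability at most
\begin{equation}\label{eq:marg}
2\cdot2\beta_c\cdot p_{ic}\cdot2\Gamma\nu_i=8z_{ic}.
\end{equation}

Let $\phi_S(g)=\Pr_{i,j\sim\nu_S}[|g\cdot(x_i-x_j)|>\nu_i+\nu_j]$, with $i,j$ independent, so that $\tail_\mu=\frac1m\sum_s\phi_{S_s}$. The event in this definition implies $|g\cdot u_{ic}|>1$ or $|g\cdot u_{jc}|>1$. By \eqref{eq:marg} and Lemma~\ref{lem:multi},
\begin{equation}\label{eq:ref}
\E_S\,\phi_S(g)\le\tail_{16z}(g),\qquad\mom(16z)\le384\kappa\lambda .
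\end{equation}

We now compare $\tail_\mu$ with its mean. Draw a list of $2\Gamma$ independent pairs $(i,\xi)$, where $i\sim\nu$ and $\xi$ is independent and uniform on $[0,1]$. For an accepted set $S$, let $I(S)$ be the first listed point with $\xi<\nu_S(i)/(2\Gamma\nu_i)$. Each entry qualifies with probability exactly $1/(2\Gamma)$. So $I(S)$ exists with a probability $q\ge1/2$ that does not depend on $S$, and when it exists it has law $\nu_S$. Define $J(S)$ in the same way from a second, independent list. Let $Y(S)=(x_I-x_J)/(\nu_I+\nu_J)$ if both points exist, and $Y(S)=0$ otherwise. Then $\Pr_{\text{lists}}[|g\cdot Y(S)|>1]=q^2\phi_S(g)$. Consequently,
\[
\sup_g\big(\tail_\mu(g)-\E_S\phi_S(g)\big)\le
\frac1{q^2}\,\E_{\text{lists}}\sup_g\Big(\frac1m\sum_s\mathbf 1[|g\cdot Y(S_s)|>1]-\Pr_S[|g\cdot Y(S)|>1]\Big).
\]
For fixed lists, the vectors $Y(S_s)$ are independent and lie in the span of at most $4\Gamma$ rows. Taking expectations over $S_1,\dots,S_m$ and applying Fact~\ref{fact:vc}, we obtain
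\begin{equation}\label{eq:dev}
\E\sup_g\big(\tail_\mu(g)-\E_S\phi_S(g)\big)\le8C_0\sqrt{\Gamma/m}.
\end{equation}

Finally, let $\pi=\E_S\nu_S$. By \eqref{eq:marg} and the branch caps, $\pi\le32\nu$. The variance of $\nu_S(i)$ is at most $2\Gamma\nu_i\pi_i$, so
\[
\E\|\hat\pi-\pi\|_1\le\sum_i\sqrt{2\Gamma\nu_i\pi_i/m}\le\sqrt{2\Gamma/m}.
\]
For $C$ large enough, Markov's inequality shows that, with probability at least $1/2$, this distance is at most $1/8$ and the supremum in \eqref{eq:dev} is at most $1/128$. Together with \eqref{eq:ref}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
If Step 1 returns, it returns at most $16\Gamma$ singletons and the lemma is clear. Otherwise, conditioning multiplies masses by at most $2$. We write $\nu$ for the conditioned measure.

\emph{The multifilter does not abort.} Suppose $\lambda\ge\opt$. Call $P\in\cP^*$ large if $\nu(P)\ge1/(2k)$; the large parts have total mass at least $1/2$. For $i,c$ in a common large part $P$ with $\nu_c\le\nu_i$, give $(i,c)$ mass $\nu_i\nu_c/\nu(P)$. These pairs are among those of Step 2 by Lemma~\ref{lem:basic}(ii), and their total mass is at least $1/4$. Normalize to get a probability vector $z^*$. It satisfies
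\[
z^*_{ic}\le8k\nu_i\nu_c,\qquad\sum_cz^*_{ic}\le4\nu_i,\qquad\sum_iz^*_{ic}\le4\nu_c,
\]
so $z^*\in\cZ$. For a direction $v$, let $r_i=|v\cdot(x_i-x_i^*)|$. On the support of $z^*$ we have $|v\cdot u_{ic}|\le r_i/\nu_i+r_c/\nu_c$. Thus $\sum z^*_{ic}|v\cdot u_{ic}|\le8\sum_ir_i\le8\lambda$, and Lemma~\ref{lem:multi} applies.

\emph{Mass.} Suppose that the event of Claim~\ref{cl:sample} holds. By Lemma~\ref{lem:trim}, \textsc{Trim} removes mass at most $1/32$. Pick $s$ uniformly and $i\sim\nu_{S_s}$. The first condition of Step 5 holds with probability at least $1/2$. By Markov's inequality, the second fails with probability at most $1/4$. Hence $\hat\pi(G)\ge1/4$, and so $\nu(G)\ge1/256$.

\emph{Spread.} Fix a direction $v$ and write $f_i=v\cdot x_i$. Let $L_s=\{j\in S_s:\nu_j\le\sigma_s\}$, and let $t_s$ be a median of $f_j$ for $j\sim\nu_{L_s}$. Suppose that $s$ keeps $i$. The points $j\in L_s$ with $|f_i-f_j|\ge|f_i-t_s|$ have $\nu_{S_s}$-mass at least $1/4$, of which at least $1/8$ remains after multiplying by $w_{sij}$. Each of them has $\nu_j\le\nu_i$. Therefore
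\[
\sum_j\nu_{S_s}(j)\,w_{sij}\frac{|f_i-f_j|}{\nu_i+\nu_j}\ge\frac{|f_i-t_s|}{16\nu_i}.
\]
Multiply by $\nu_{S_s}(i)/m\ge\Gamma\nu_i/(2m)$ and sum over all such $(s,i)$. This gives
\[
\sum_{s\text{ keeps }i}|f_i-t_s|\le32C\mom(w\mu)=O(\lambda),
\]
by the first part of Lemma~\ref{lem:trim}. At most $m=O(k)$ sets are returned.
\end{proof}

Our second routine reduces the number of parts. It runs the same two filters on pairs of centroids.

\algbox{Merge}{partition $\cP$ with $N$ parts, bound $\Lambda\ge\cost(\cP)$, parameter $0<\gamma\le1/2$}{
\begin{enumerate}[1.]
\item If $N\le k+\gamma N$, return $\cP$. Let $n_1\le\dots\le n_N$ be the sizes of the parts, let $y_1,\dots,y_N$ be their centroids, and let $\Lambda'=\Lambda+\lambda$.
\item Run \textsc{PairMultifilter} on the pairs $(a,c)$ with $a<c$ and $\|y_a-y_c\|_1\le2\Lambda'$. Use $u_{ac}=n_a(y_a-y_c)$, all caps equal to $1/(N-k)$, and target $2\Lambda'/(N-k)$. Let $\bar z$ be $N-k$ times its output. Call $a$ \emph{active} if $\sum_c\bar z_{ac}\ge\gamma/4$.
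\item For each active $a$, independently draw $T=\lceil(64C_0/\gamma)^2\rceil$ pairs $(a,c)$ with probabilities proportional to $\bar z_{ac}$. Let $\mu$ give mass $1/(NT)$ to each draw, and let $w=\textsc{Trim}\big(\mu,24\kappa\Lambda'/(\gamma N)\big)$.
\item For each $a$ that has a draw $(a,c)$ of weight at least $1/2$, make one such $c$ the \emph{parent} $p(a)$. If more than $\gamma N/4$ active indices have no parent, go to Step 3.
\item For $a=1,\dots,N$: if the current subtree of $a$ has at least $4/\gamma$ nodes, detach $a$ from its parent, if it has one. Merge the parts in each remaining tree and return the result.
\end{enumerate}}

\begin{lemma}\label{lem:merge}
There is a universal constant $K_2\ge1$ for which the following holds. \textsc{Merge} does not abort if $\lambda\ge\opt$. Unless it aborts, it runs Steps 3--4 at most twice in expectation, and it returns a partition with at most $k+\gamma N$ parts and cost at most $K_2\gamma^{-4}(\Lambda+\lambda)$.
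\end{lemma}

\begin{proof}
We may assume that Step 1 does not return.

\emph{The multifilter does not abort.} Suppose $\lambda\ge\opt$. Choose a uniformly random member $i_a$ of each part $a$, and label $a$ by the part of $\cP^*$ containing $i_a$. Link each $a$ to the next larger index with the same label, if there is one. There are at least $N-k$ links, and each index has at most one outgoing and one incoming link. By Lemma~\ref{lem:basic}(ii), $\|y_a-x^*_{i_a}\|_1\le\Lambda'$, so every link is among the pairs of Step 2. Since $n_a\le n_c$ for a link $(a,c)$, every direction $v$ satisfies
\[
\E\sum_{\text{links }(a,c)}|v\cdot u_{ac}|\le2\,\E\sum_an_a|v\cdot(y_a-x^*_{i_a})|
=2\|(\Pi_\cP X-\Pi_{\cP^*}X)v\|_1\le2\Lambda' .
\]
Let $z^*_{ac}$ be the probability that $(a,c)$ is a link, divided by the expected number of links. Then $z^*\in\cZ$ and $\mom(z^*)\le2\Lambda'/(N-k)$, so Lemma~\ref{lem:multi} applies.

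\emph{Number of parts.} The vector $\bar z$ has total mass $N-k$, branch masses at most $1$, and $\mom(\bar z)\le6\kappa\Lambda'$. If $q$ indices are inactive, then $N-k\le N-q+\gamma q/4$, so $q\le k+\gamma N/4$.

For each $g$, the mean of $\tail_\mu(g)$ is at most $\tail_{\mu'}(g)$, where $\mu'=4\bar z/(\gamma N)$. The vectors $u_{ac}$ span at most $N$ dimensions, and there are at most $NT$ draws. By Fact~\ref{fact:vc}, the largest excess of $\tail_\mu$ over its mean has expectation at most $C_0/\sqrt T\le\gamma/64$. With probability at least $1/2$, therefore, $\mu$ is $(\gamma/32,\,24\kappa\Lambda'/(\gamma N))$-good, and \textsc{Trim} removes mass at most $\gamma/8$. An active index with no parent has lost mass at least $1/(2N)$, so in this case Step 4 succeeds.

Parents have larger indices than their children, so the parent relation is a forest and Step 5 treats children first. The subtrees that it detaches are disjoint, and hence number at most $\gamma N/4$. In all, there are at most $k+3\gamma N/4$ trees.

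\emph{Cost.} Each chosen draw has mass at least $1/(2NT)$ in $w\mu$. For every direction $v$, Lemma~\ref{lem:trim} gives
\[
\sum_a|v\cdot u_{a,p(a)}|\le2NT\cdot4\kappa\cdot\frac{24\kappa\Lambda'}{\gamma N}=O(\gamma^{-3}\Lambda').
\]
If the edge from $a$ to $p(a)$ survives Step 5, then the subtree of $a$ has fewer than $4/\gamma$ nodes, each representing a part of size at most $n_a$. Let $\mathrm{root}(a)$ be the root of the tree containing $a$. The triangle inequality along the paths to the roots gives
\[
\sum_an_a|v\cdot(y_a-y_{\mathrm{root}(a)})|\le\frac4\gamma\sum_a|v\cdot u_{a,p(a)}|=O(\gamma^{-4}\Lambda').
\]
The output thus has spread at most $\Lambda+O(\gamma^{-4}\Lambda')$, and Lemma~\ref{lem:basic}(i) finishes the proof.
\end{proof}

\subsection{Main Algorithm}\label{sec:main}

Fix the universal constants $K=16K_2$, $\epsilon=1/(2K)$, $r=\lceil512\ln(32/\epsilon^2)\rceil$ and $C_1=2rK_1$.

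\algbox{Fit-Blocks}{matrix $X$, integer $k$, $0<\delta\le1$, guess $\lambda>0$}{
\begin{enumerate}[1.]
\item Let $\cP=\{[n]\}$ and $\Lambda=2\sum_{i,j}|X_{ij}|$.
\item While $\Lambda>4K(C_1+1)\lambda$:
\begin{enumerate}[(a),nosep]
\item Apply Fact~\ref{fact:factor} to $X-\Pi_\cP X$ to get $p$. Let $\nu_i=p_i/2+1/(2n)$ and $U=[n]$.
\item While $\nu(U)>\epsilon^2/32$, run $\textsc{Cover}(\nu_U)$ and remove the returned sets from $U$.
\item Let $\cP'$ consist of the sets returned in (b) and the nonempty sets $P\cap U$ for $P\in\cP$.
\item Replace $\cP$ by $\textsc{Merge}(\cP',\,\epsilon\Lambda+C_1\lambda,\,1/2)$, and then $\Lambda$ by $3\Lambda/4$.
\end{enumerate}
\item Return $\textsc{Merge}\big(\cP,\,\Lambda,\,\delta/(C_1+2)\big)$.
\end{enumerate}}

\begin{lemma}\label{lem:loop}
\textsc{Fit-Blocks} does not abort if $\lambda\ge\opt$. Unless it aborts, it returns a partition with at most $(1+\delta)k$ parts and cost $O(\delta^{-4}\lambda)$.
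\end{lemma}

\begin{proof}
We show that Step 2 maintains the invariants $\cost(\cP)\le\Lambda$ and $|\cP|\le(C_1+2)k$. Both hold initially.

Each call to \textsc{Cover} multiplies $\nu(U)$ by at most $1-1/512$, so Step 2(b) makes at most $r$ calls. At its end $p(U)\le\epsilon^2/16$. By Fact~\ref{fact:factor}, the sets $P\cap U$ have spread at most $\|(X-\Pi_\cP X)_U\|\le\epsilon\Lambda/2$. Lemmas~\ref{lem:basic}(i) and~\ref{lem:cover} now give
\[
\cost(\cP')\le2(\epsilon\Lambda/2+rK_1\lambda)=\epsilon\Lambda+C_1\lambda,\qquad|\cP'|\le(2C_1+2)k .
\]
So the call in Step 2(d) receives a valid bound. By Lemma~\ref{lem:merge}, its output has at most $k+(C_1+1)k$ parts and cost at most
\[
K(\epsilon\Lambda+C_1\lambda+\lambda)\le\Lambda/2+\Lambda/4 ,
\]
where we used the loop condition. This restores both invariants.

On leaving the loop, $\Lambda=O(\lambda)$. Lemma~\ref{lem:merge} applied to Step 3 then gives the stated size and cost. If $\lambda\ge\opt$, no call aborts, by Lemmas~\ref{lem:cover} and~\ref{lem:merge}.
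\end{proof}

\subsection{Runtime Analysis}\label{sec:time}

It remains to choose $\lambda$ and to account for the running time.

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
If $X$ has at most $k$ distinct rows, we group equal rows and pay nothing. Otherwise, let $\lambda_0$ be the least $\ell_1$-distance between distinct rows. Some two distinct rows share a part of $\cP^*$, so $\lambda_0\le\opt$ by Lemma~\ref{lem:basic}(ii). Run \textsc{Fit-Blocks} with $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ until it does not abort. By Lemma~\ref{lem:loop}, this happens for some $\lambda\le2\,\opt$, and the output is as required.

The number of guesses, and the number of iterations of Step 2 for each guess, are $O(1+\log(\sum|X_{ij}|/\lambda_0))$. This is polynomial in the size of the input. In every call to \textsc{PairMultifilter} we have $|E|\le n^2$ and $R/\tau\le n^2$, so it makes $O(n^2\log n)$ oracle calls. \textsc{Trim} makes at most one update per vector, and it receives at most $mn^2$ vectors from \textsc{Cover} or $nT$ from \textsc{Merge}. Every resampling loop succeeds with probability at least $1/2$ per trial.

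All numbers have polynomial bit length. Each weight is a product of polynomially many factors, each determined by a sign vector and the input of the filter. A rescaling is computed from the current weights by sorting and solving linear equations in one variable. Only $\cP$ and $\Lambda$ pass from one iteration of Step 2 to the next.
\end{proof}

\section{Conclusions}

We have shown that block models can be fitted in cut norm within a constant factor of optimal, provided that a small fraction of extra blocks is allowed, and that this allowance is necessary. The proof uses soft multi-filtering on a problem that has no outliers in its statement: the points outside each optimal block play that role.

The most immediate open question is the correct exponent of $1/\delta$, which lies between the constant $c$ of Theorem~\ref{thm:hard} and $4$. Our other constants are large and the oracle solves a semidefinite program, so a practical version would need further ideas. Finally, our parts may have very different sizes. Is there a similar guarantee when both the output and the benchmark must have parts of equal size?

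\appendix

\section{Hardness of Approximation}\label{app:hard}

We prove Theorem~\ref{thm:hard}. A \emph{Label Cover} instance consists of a bipartite graph $(V,E)$, an alphabet $\Sigma$, and a nonempty relation $R_e\subseteq\Sigma^2$ for each edge. Its value is the largest fraction of edges $e=(a,b)$ whose pair of labels lies in $R_e$, over all labelings $V\to\Sigma$.

\begin{fact}[\cite{ALMSS98,Raz98,Fei98}]\label{fact:lc}
For every fixed $0<s<1/2$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $s$, even when the graph is regular and $|\Sigma|\le s^{-O(1)}$.
\end{fact}

The usual statement gives left degree $d_1$ and right degree $d_2$. Taking $d_1$ copies of each left vertex and $d_2$ copies of each right vertex, and joining all copies of adjacent vertices, makes the graph regular and preserves the value.

In our reduction, each edge has one vertex that must join a block representing a satisfying pair of labels. The resulting error vectors are orthogonal around each vertex of $V$. They have much smaller norm when they occupy the same coordinates, which happens when the labels agree.

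\paragraph{Construction.}
Fix an integer $g\ge1$, and take an instance from Fact~\ref{fact:lc} with $s=2^{-26}g^{-4}$. Let $\Delta$ be its degree, and let $D$ be a power of $4$ with $\Delta\le D<4\Delta$. Put $Y=|V|D^{3/2}$ and $\Lambda=gY$. For each $a\in V$, assign distinct rows $h_{a,e}\in\{\pm1\}^D$ of a Hadamard matrix to the edges $e$ at $a$. We define a $0/1$ matrix, whose columns are as follows.
\begin{itemize}
\item For each $(a,\sigma)\in V\times\Sigma$, there is a group of $D$ \emph{code columns}. Each code column is its own \emph{type}.
\item For each $e\in E$, there are $\Lambda+1$ identical \emph{name columns}, which together form one type.
\end{itemize}
Let $d$ be the number of columns and $M=4d\Lambda|E|$. The rows are as follows.
\begin{itemize}
\item Each edge $e=(a,b)$ has one \emph{light row} $x_e$. It equals $1$ on the name columns of $e$, equals $(\mathbf 1-h_{a,e})/2$ on every group $(a,\sigma)$, equals $(\mathbf 1-h_{b,e})/2$ on every group $(b,\sigma)$, and is $0$ elsewhere.
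\item For each $e=(a,b)$ and $(\sigma,\sigma')\in R_e$, there are $M$ copies of the \emph{option row} $x_e+u_{e,\sigma,\sigma'}$. Here $u_{e,\sigma,\sigma'}$ equals $h_{a,e}$ on the group $(a,\sigma)$, equals $h_{b,e}$ on the group $(b,\sigma')$, and is $0$ elsewhere.
\item For each code column, there are $M$ copies of its indicator vector, called a \emph{marker row}.
\end{itemize}
Call the distinct option and marker rows the \emph{heavy types}. Let $A$ be the adjacency matrix of the bipartite graph between rows and columns, and let $k$ be the number of heavy types plus the number of column types. The graph has polynomial size. Since $|V|D\le8|E|$,
\begin{equation}\label{eq:k}
k=\sum_e|R_e|+2|V||\Sigma|D+|E|\le18|\Sigma|^2|E| .
\end{equation}

\begin{lemma}\label{lem:yes}
If the instance has value $1$, then $\OPT_k(A)\le2Y$.
\end{lemma}

\begin{proof}
Fix a satisfying labeling, and replace each light row $x_e$ by the option row $x_e+u_e$ that it selects. The adjacency matrix $B$ of the new graph is a $k$-block matrix. If $U$ is the matrix with rows $u_e$, then $\cut{A-B}\le2\|U\|$. For a direction $v$, let $v_a$ be its restriction to the group of $a$ and its label. By Cauchy--Schwarz and orthogonality,
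\[
\|Uv\|_1\le\sum_{a\in V}\sum_{e\ni a}|h_{a,e}\cdot v_a|\le\sum_{a\in V}\sqrt{\Delta D}\,\|v_a\|_2\le Y.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:no}
Take $X=A$ in the definition of cost. If a partition with at most $k+|E|/4$ parts has cost at most $\Lambda$, then the instance has value greater than $s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), two vertices in the same part have neighborhoods that differ in at most $\Lambda$ places. Columns of different types differ on at least $M>\Lambda$ marker or option rows. A column and a row have disjoint neighborhoods, and that of the column has size at least $M$. So every part consists either of rows alone or of columns of a single type.

The residuals of the rows from their centroids are supported on $d$ coordinates, and in each coordinate their absolute values sum to at most $\Lambda$. Hence each heavy type has a copy within $\ell_1$-distance $d\Lambda/M=1/(4|E|)$ of its centroid. Call the part containing that copy the \emph{home} of the type. Distinct heavy types are at distance at least $1$ and so have distinct homes. By the definition of $k$, at most $|E|/4$ parts of rows are not homes.

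Because of the name columns, no part contains two light rows, and $x_e$ can share a part only with option rows of $e$. So there is a set $E'$ of at least $3|E|/4$ edges $e$ for which $x_e$ lies in the home of one of its options $x_e+u_e$. The residual of such an $x_e$ is within $1/(4|E|)$ of $-u_e$. The matrix $U$ with rows $(u_e)_{e\in E'}$ therefore satisfies $\|U\|\le\Lambda+1/4\le2\Lambda$.

Let $t_{a\sigma}$ be the number of edges of $E'$ whose option gives $a$ the label $\sigma$. A sum of $t$ independent random signs has expected absolute value at least $\sqrt t/2$. For random signs $\xi_e$, it follows that
\[
2g|V|D^{3/2}\ge\|U\|\ge\E\Big\|\sum_{e\in E'}\xi_eu_e\Big\|_1\ge\frac D2\sum_{a,\sigma}\sqrt{t_{a\sigma}} .
\]
Thus $\sum_{a,\sigma}\sqrt{t_{a\sigma}}\le8g|V|\sqrt\Delta$. Let $\ell=(64g)^2$, and call $\sigma$ \emph{popular} at $a$ if $t_{a\sigma}\ge\Delta/\ell$. Each vertex has at most $\ell$ popular labels, and
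\[
\sum_{(a,\sigma)\text{ not popular}}t_{a\sigma}\le\sqrt{\Delta/\ell}\cdot8g|V|\sqrt\Delta=\frac{|V|\Delta}8=\frac{|E|}4 .
\]
So at least $|E|/2$ edges have an option whose two labels are both popular. Giving each vertex a uniformly random popular label, if it has one, satisfies an expected fraction at least $1/(2\ell^2)=2^{-25}g^{-4}>s$ of the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Fact~\ref{fact:lc}, $|\Sigma|\le(2g)^{C'}$ for a universal constant $C'$. Given a small $\delta$, let $g$ be the largest integer with $72(2g)^{2C'}\le1/\delta$. Then $g=\delta^{-\Omega(1)}$, and \eqref{eq:k} gives $\delta k\le|E|/4$. Set $t=2Y$. If the instance has value $1$, then $\OPT_k(A)\le t$ by Lemma~\ref{lem:yes}. If it has value at most $s$, then Lemmas~\ref{lem:no} and~\ref{lem:basic}(iii) give $\OPT_{\lfloor(1+\delta)k\rfloor}(A)>\Lambda/8=(g/16)\,t$. For a suitable $c>0$ and all sufficiently small $\delta$, we have $g/16\ge\delta^{-c}$.
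\end{proof}

\end{document}
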